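# The price of bridging local and global smoothing tests for regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global smoothing tests of a parametric regression detect root-$n$ departures, while local smoothing tests detect oscillating ones. We ask how many observations one test of the same level needs in order to be as powerful as both. For i.i.d. data, a smooth model and positive definite kernels, we construct a test that, with $n$ observations, is asymptotically at least as powerful as the global test with $an$ observations and the local test with $bn$ observations, whenever $a+b^2\le 1$. This holds for all uniformly vanishing departures orthogonal to the gradient of the model, whatever their rate or frequency. Under normal errors, no test attains a pair outside this region at small levels. The smallest sample size factor that works at every level is therefore the golden ratio, and the factor one fails at each level. In the Gaussian shift model we also treat arbitrary sign-symmetric tests, which may be dependent. Any $m$ of them are matched at every alternative by one test with $m$ times the sample size, and $m$ is the best factor valid for all levels. At a fixed level $\alpha$ the best factor is asymptotic to $C_\alpha\sqrt m$, with $C_{0.05}\approx1.57$.

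## 1 Introduction

Inference in a parametric regression rests on the assumption that
$$
Y=g(X,\theta_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0, \tag{1.1}
$$
where $X\in\mathbb R^p$, the function $g$ is known and $\theta_0\in\Theta\subset\mathbb R^d$ is not. Most omnibus tests of (1.1) are of two kinds. Global smoothing tests (Bierens, 1982; Stute, 1997) detect a fixed direction of departure at the rate $n^{-1/2}$. Local smoothing tests (Zheng, 1996) use a vanishing bandwidth. They miss those departures, but detect oscillating ones that global tests miss. Fan and Li (2000) compare the two kinds.

Several proposals aim at the strengths of both. Li and Zhu (2017) averaged Zheng's statistic over Gaussian projections and obtained a statistic with the fixed kernel $(1+\|x-x'\|^2)^{-1/2}$. Li, Zhu and Zhu (2023) built a hybrid of two tests. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) combined many bandwidths, attaining the adaptive minimax rate and nearly the rate $n^{-1/2}$ in fixed directions. Recent rate results for regularized kernels include Sang, Lin and Zhu (2026) and Hagrass and Sriperumbudur (2026). One can also enlarge the region of consistency of a test by adding a component of vanishing size (Fan, Liao and Yao, 2015; Kock and Preinerstorfer, 2019).

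These results compare rates or regions of consistency. They do not say whether one test can have the *power* of both competitors. In the other direction, Janssen (2000) and Escanciano (2009) showed that a test has substantial root-$n$ power in only finitely many directions. This does not determine what a bridge costs.

We measure the cost in observations, keeping the level fixed and allowing no loss of power. There are three results.

1. **An explicit bridge.** Run the global test on random subsamples containing a fraction $a$ of the data. Reject if the $p$-value of the local test is below the proportion of subsamples that reject. Along uniformly vanishing departures, this test matches the global test on $an$ observations and the local test on $\sqrt{1-a}\,n$ observations (Theorem 3.2).

2. **Its optimality under normal errors.** It has the best worst-case power against oscillating departures among all tests with the same root-$n$ power function (Theorem 3.3). The pairs of efficiencies attainable at all levels are exactly those with $a+b^2\le1$ (Theorem 3.4). Equal efficiencies cost the factor $(1+\sqrt5)/2$.

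3. **Arbitrary tests.** In the Gaussian shift model, any $m$ sign-symmetric tests can be bridged at the factor $m$, with no approximation and whatever their dependence (Theorem 4.1). We also find the sharp asymptotic factor at a fixed level (Theorem 4.2).

Using one statistic to set the level of an independent test is the conditional error principle of Proschan and Hunsberger (1995). For combinations of normal or independent statistics, see Gastwirth (1966) and van Zwet and Oosterhoff (1967). Our lower bounds use random oscillating departures, as is usual in minimax testing (Ermakov, 2003; Ingster and Sapatinas, 2009). The comparison of entire power functions comes from two Gaussian inequalities, due to Borell (1985) and Royen (2014).

Section 2 constructs the test, and Section 3 gives its properties and the lower bounds. Section 4 treats arbitrary tests. Section 5 discusses what remains open. The conditions and proofs are in the Appendix.

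## 2 Test statistic construction

### 2.1 Basic idea

Let $(x_i,y_i)$, $i\le n$, be an i.i.d. sample, let $\hat\theta_n$ be the least squares estimate, and put $\hat e_i=y_i-g(x_i,\hat\theta_n)$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The two statistics to be bridged are
$$
T_n^G=\frac1n\sum_{i\ne j}\hat e_i\hat e_j\,w(x_i,x_j),\qquad
T_n^L=\frac{\sum_{i\ne j}\hat e_i\hat e_jK_{ij}}{\big(2\sum_{i\ne j}\hat e_i^2\hat e_j^2K_{ij}^2\big)^{1/2}}, \tag{2.1}
$$
where $K_{ij}=K((x_i-x_j)/h)$ and $h=h_n\to0$. The kernel $w$ is fixed, bounded and positive definite, as is that of Li and Zhu (2017). The kernel $K$ is also positive definite, for example Gaussian.

The local test rejects if $T_n^L>z_\alpha$. The global test rejects if $T_n^G>\hat c_n$. Here $\hat c_n$ is the upper $\alpha$-quantile, given the data, of the wild bootstrap statistic
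$$
\frac1n e^{*\top}(I-\hat\Pi)\mathbf W(I-\hat\Pi)e^*-\frac1n\sum_i\hat e_i^2w(x_i,x_i). \tag{2.2}
$$
In (2.2), $\mathbf W=(w(x_i,x_j))$, the matrix $\hat\Pi$ is the hat matrix of the gradients $\dot g(x_i,\hat\theta_n)$, and $e_i^*=N_i\hat e_i$ with independent standard normal $N_i$.

In the limit, the global test is a function of a Gaussian sequence, and $T_n^L$ is an independent $N(u,1)$ variable with $u\ge0$. Run at level $s$, the local test has power
$$
J_u(s)=\Phi\big(\Phi^{-1}(s)+u\big).
$$
Suppose that the global part of the data chooses a random level $S$. The resulting power is $EJ_u(S)$, which reduces to $ES$ when $u=0$. Since $J_u$ is concave, we want $S$ to have the power of the global test as its mean, and to vary little.

Averaging over subsamples achieves this. Let $\xi$ and $\xi'$ be independent sequences of independent standard normal variables. For a measurable $\phi:\mathbb R^{\mathbb N}\to[0,1]$ and $0<a<1$, define
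$$
P_a\phi(x)=E\phi\big(\sqrt a\,x+\sqrt{1-a}\,\xi'\big).
$$
This is the limiting form of the probability that $\phi$ rejects on a fraction $a$ of the data. Write $V\preceq V'$ if $E\Psi(V)\le E\Psi(V')$ for every continuous convex $\Psi$.

**Lemma 2.1.** *If $E\phi(\xi)=\beta\in(0,1)$, then*
$$
P_a\phi(\xi)\preceq\Phi\Big(\frac{\sqrt a\,\xi_1+\Phi^{-1}(\beta)}{\sqrt{1-a}}\Big). \tag{2.3}
$$
*Consequently, for every $u\ge0$,*
$$
EJ_u\big(P_a\phi(\xi)\big)\ge\Phi\big(\Phi^{-1}(\beta)+u\sqrt{1-a}\big). \tag{2.4}
$$

### 2.2 Test construction

Choose $a\in(0,1)$ and any integers $B_n\to\infty$.

1. Compute $T_n^L$ and $\hat c_n$ from the full sample.
2. Draw $B_n$ independent subsamples, each retaining every observation independently with probability $a$. Refit the model and compute the global statistic on each.
3. Let $\hat S_n$ be the proportion of these statistics that exceed $\hat c_n$. Subsamples too small to fit count as non-rejections.

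The *bridge test* rejects (1.1) if
$$
1-\Phi(T_n^L)<\hat S_n. \tag{2.5}
$$
Only one bootstrap calibration is needed. Neither the design distribution nor the variance function has to be known.

## 3 Asymptotic properties

Conditions (a)–(d) of the Appendix are assumed throughout this section. Write $\dot g(X)=\dot g(X,\theta_0)$. Let $\mathcal L$ be the space of bounded functions $\ell$ with $E[\ell(X)\dot g(X)]=0$. This orthogonality is the first-order condition for $\theta_0$ to be the best fitting parameter.

A *departure sequence* is any sequence $\ell_n\in\mathcal L$ with $\|\ell_n\|_\infty\to0$. It defines the models
$$
Y=g(X,\theta_0)+\ell_n(X)+\varepsilon, \tag{3.1}
$$
in which the law of $(X,\varepsilon)$ is fixed. No smoothness and no rate of decay is imposed on $\ell_n$.

Let $\beta^G_{n,a}$ be the power under (3.1) of the global test on $\lfloor an\rfloor$ observations. Let $\beta^L_{n,b}$ be that of the local test on $\lfloor bn\rfloor$ observations, with the same bandwidth $h_n$. Both tests are run at the full level $\alpha$.

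### 3.1 Behaviour under the null hypothesis

**Theorem 3.1.** *Under (1.1), the rejection probability of the bridge test tends to $\alpha$.*

### 3.2 Power study

**Theorem 3.2.** *Let $a,b>0$ satisfy $a+b^2\le1$, and let $\beta_n$ be the power of the bridge test with subsampling rate $a$. Along every departure sequence,*
$$
\beta_n\ge\Phi\Big(\Phi^{-1}(\beta^G_{n,a})+\Phi^{-1}(\beta^L_{n,b})-\Phi^{-1}(\alpha)\Big)-o(1). \tag{3.2}
$$
*In particular,*
$$
\beta_n\ge\max\{\beta^G_{n,a},\beta^L_{n,b}\}-o(1). \tag{3.3}
$$

**Remark 1.** By (3.2), the gains of the two tests over the level add up on the probit scale. The choice $a=b=(\sqrt5-1)/2$ satisfies $a+b^2=1$. With about $1.618$ times their sample size, the bridge test therefore matches both tests, including at intermediate frequencies and at mixtures of frequencies.

### 3.3 Optimality

In this subsection $\varepsilon$ is standard normal and independent of $X$. The competing tests are arbitrary. They may even depend on $\theta_0$ and on the law of $X$.

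Put $v_n^2=2n(n-1)E(\varepsilon_1^2\varepsilon_2^2K_{12}^2)$ and
$$
u_n(\ell)=n(n-1)E[\ell(x_1)\ell(x_2)K_{12}]/v_n\ \ge0 .
$$
A departure sequence $\eta_n$ is *oscillating with strength $u$* if
$$
nE[\eta_n(x_1)\eta_n(x_2)w(x_1,x_2)]\to0,\qquad u_n(\eta_n)\to u .
$$
Along such a sequence the global test has limiting power $\alpha$, and the local test has limiting power $\Phi(u-z_\alpha)$.

Fix an orthonormal basis of the closure of $\mathcal L$ in $L^2(P_X)$, and let $\mu(\ell)$ be the coefficient vector of $\ell$. The next theorem shows that the root-$n$ power function of a test determines a bound on its power against oscillations.

**Theorem 3.3.** *Let $\psi_n$ be any tests whose power at $\ell/\sqrt n$ converges for every $\ell\in\mathcal L$.*

1. *There is an almost surely unique $s:\mathbb R^{\mathbb N}\to[0,1]$ such that these limits equal $Es(\xi+\mu(\ell))$.*
2. *For each $\ell\in\mathcal L$ and $u>0$, there is an oscillating sequence $\eta_n$ of strength $u$ such that the power of $\psi_n$ at $\ell/\sqrt n+\eta_n$ is at most*
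$$
EJ_u\big(s(\xi+\mu(\ell))\big)+o(1).
$$
3. *The bridge test attains the bound for its own $s$, for all $\ell$ and $u$ and along every oscillating sequence of strength $u$.*

Call $(a,b)\in(0,1]^2$ *attainable at level $\alpha$* if some tests of asymptotic size at most $\alpha$ have powers $\beta_n$ satisfying (3.3) along every departure sequence.

Up to an additive constant, the null limit of $T_n^G$ is $Q=\sum_j\lambda_j\xi_j^2$, with summable $\lambda_j\ge0$ that are not all zero. Let $Z$ be standard normal and independent of $Q$. For an integrable $V$, define
$$
D_\alpha(V)=\max_{0\le\chi\le1,\ E\chi=\alpha}\operatorname{Cov}(V,\chi)
=\min_{c}\{E(V-EV-c)_++\alpha c\}. \tag{3.4}
$$
The two expressions agree by the Neyman–Pearson lemma.

**Theorem 3.4.** *For every pair of kernels $w,K$ satisfying the conditions, the following hold.*

1. *If $a+b^2\le1$, then $(a,b)$ is attainable at every level.*
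2. *If $(a,b)$ is attainable at level $\alpha$, then $a<1$, $b<1$, and*
$$
aD_\alpha(Q)+bt\varphi(z_\alpha)\le D_\alpha(Q+tZ)\qquad\text{for all }t>0. \tag{3.5}
$$
3. *If $a+b^2>1$, then $(a,b)$ is unattainable at all sufficiently small levels.*

**Remark 2.** Part 2 rules out a free bridge at any level. A test that keeps the full power of one competitor cannot match the other on any positive fraction of the sample. Parts 1 and 3 show that the golden ratio is the smallest sample size factor that matches both at all levels.

**Remark 3.** Splitting the level equally does worse. Suppose that each test is run at level $\alpha'=1-\sqrt{1-\alpha}$, and that we reject if either rejects. Comparing slopes at $u=0$ gives $b\le(1-\alpha')\varphi(z_{\alpha'})/\varphi(z_\alpha)$. This is about $0.56$ at $\alpha=0.05$, and tends to $1/2$ as $\alpha\to0$.

## 4 Bridging arbitrary tests

The construction above uses the asymptotic normality of $T_n^L$ and its independence from $T_n^G$. Neither is available when one combines several global tests, or supremum and quadratic tests. Such tests can still be bridged.

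Consider the Gaussian shift model $W=\mu+\xi$, of finite or countable dimension, with $\sum\mu_j^2<\infty$ and null hypothesis $\mu=0$. Using a fraction $a$ of the sample replaces $\mu$ by $\sqrt a\,\mu$. A test $\phi$, possibly randomized, is *even* if $\phi(-W)=\phi(W)$.

**Theorem 4.1.** *Let $m\ge2$, let $\phi_1,\dots,\phi_m$ be even tests of size at most $\alpha$, and let $a_i>0$ satisfy $\sum_i a_i\le1$. There is a test $\psi$ of size $\alpha$ such that*
$$
E\psi(\mu+\xi)\ge\max_{i\le m}E\phi_i(\sqrt{a_i}\,\mu+\xi)\qquad\text{for every }\mu. \tag{4.1}
$$
*If instead $\sum_i a_i>1$ and $\alpha$ is sufficiently small, no such $\psi$ exists for the tests $\phi_i=1\{|W_i|>z_{\alpha/2}\}$.*

**Remark 4.** Take a linear null model with any fixed design and normal errors of known variance. Its residual vector follows a Gaussian shift model. Consider any $m$ residual-based tests of size at most $\alpha$ that are unchanged when the residual vector changes sign. By Theorem 4.1, a single test on $m$ replicates of the design is at least as powerful as each of them on the original design, against every regression function.

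Evenness cannot be dropped. A test matching two opposite one-sided tests would need a power function with both positive and negative slope at zero.

At a fixed level, many tests can be bridged for much less than the factor $m$. Let $\kappa_m(\alpha)$ be the infimum of the numbers $\kappa\ge1$ such that, with all $a_i=1/\kappa$, a test of size $\alpha$ satisfying (4.1) exists for any $m$ even tests of size at most $\alpha$, in any dimension. Put
$$
\Lambda_\alpha=\sup\Big\{D_\alpha(V):\ V=\sum_j\lambda_j(\xi_j^2-1),\ \lambda_j\ge0,\ \operatorname{Var}V=1\Big\}.
$$

**Theorem 4.2.** *For every $\alpha\in(0,1)$,*
$$
\lim_{m\to\infty}\frac{\kappa_m(\alpha)}{\sqrt m}=C_\alpha:=\frac{\Lambda_\alpha}{\varphi(z_\alpha)} .
$$
*For $\alpha\le0.05$ we have $\Lambda_\alpha=\sqrt2\,z_{\alpha/2}\,\varphi(z_{\alpha/2})$. In particular, $C_{0.05}\approx1.57$.*

## 5 Discussions

The parabola $a+b^2=1$ reflects how the two signals grow. The mean of a linear statistic is proportional to $\sqrt n$, whereas the mean of the standardized local statistic is proportional to $n$ at a given bandwidth. For two independent normal statistics, a linear combination can keep fractions $\sqrt a$ and $b$ of their means exactly when $a+b^2\le1$. Lemma 2.1 shows that no global test is harder to bridge than a linear one. Theorem 3.4 shows that every kernel test becomes equally hard as the level decreases.

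Two questions remain. For a given kernel at a given level, we have located the boundary of the attainable set only between the parabola and the bound (3.5). Also, the tests of Section 4 come from a separation argument and use a known noise variance. An explicit version for dependent tests with estimated variance would be useful.

## Appendix

### Conditions

(a) $X$ has a bounded density, $E(\varepsilon\mid X)=0$, $E\varepsilon^2>0$, and $E(\varepsilon^4\mid X)$ is bounded.

(b) $\Theta$ is compact and convex, with $\theta_0$ in its interior. The function $g$ is twice continuously differentiable in $\theta$. It and these derivatives are bounded, uniformly in $\theta$, by some $M(X)$ with $EM^2<\infty$. Moreover, $E\{g(X,\theta)-g(X,\theta_0)\}^2>0$ for $\theta\ne\theta_0$, and $H=E(\dot g\dot g^\top)$ is nonsingular.

(c) $w(x,x')=\langle k(x),k(x')\rangle$ for a bounded measurable map $k$ into a separable Hilbert space. With $\tilde k(x)=k(x)-E(k\dot g^\top)H^{-1}\dot g(x)$, the covariance operator $\Sigma$ of $\varepsilon\tilde k(X)$ is not zero.

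(d) $K$ is nonnegative, continuous, integrable and positive definite, with $K(0)=1$. Also $h\to0$ and $nh^p\to\infty$.

The $\lambda_j$ in $Q$ are the eigenvalues of $\Sigma$. Let $q_\alpha$ be the upper $\alpha$-quantile of $Q$.

### Two Gaussian inequalities

**Borell's inequality** (Borell, 1985; see also Mossel and Neeman, 2015). Among measurable $\phi,\chi:\mathbb R^k\to[0,1]$ with prescribed standard Gaussian means, $E[\chi(\xi)P_a\phi(\xi)]$ is largest for indicators of half-spaces of the form $\{x_1>c\}$.

This is usually stated for indicators, at which the bilinear form is maximized. It extends to $\mathbb R^{\mathbb N}$ by conditioning on the first $k$ coordinates and letting $k\to\infty$.

**The Gaussian correlation inequality** (Royen, 2014). If $U$ is a centred Gaussian vector and $A,B$ are closed convex sets symmetric about zero, then $\mathbb P(U\in A\cap B)\ge\mathbb P(U\in A)\mathbb P(U\in B)$.

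**Proof of Lemma 2.1.** Let $S$ and $S^*$ be the two sides of (2.3). Both have mean $\beta$, and $S^*$ is $P_a$ applied to a half-space of measure $\beta$. Given $x$, choose $c$ with $\mathbb P(\xi_1>c)=\mathbb P(S>x)$. Borell's inequality gives
$$
E(S-x)_+\le E[(S^*-x)1\{\xi_1>c\}]\le E(S^*-x)_+ .
$$
Together with the equality of means, this is (2.3).

The derivative $J_u'(s)=\exp\{-u\Phi^{-1}(s)-u^2/2\}$ is nonincreasing, so $EJ_u(S)\ge EJ_u(S^*)$. The identity $E\Phi(c+c'\xi_1)=\Phi(c/\sqrt{1+c'^2})$ now gives (2.4). ∎

### Expansions of the two statistics

Define $v_n$ and $u_n(\cdot)$ as in Section 3.3, now for general errors. Put
$$
\nu_n=\sqrt n\,E[\ell_n(X)k(X)],\qquad u_n=u_n(\ell_n),\qquad Z_n=v_n^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jK_{ij},
$$
and let $m_w=E[\varepsilon^2w(X,X)]$.

**Lemma A.1.** *The following hold along every departure sequence.*

1. *$T_n^G=\|n^{-1/2}\sum_i\varepsilon_i\tilde k(x_i)+\nu_n+o_p(1)\|^2-m_w+o_p(1)$, and $\hat c_n\to q_\alpha-m_w$ in probability.*
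2. *$T_n^L=Z_n+u_n+o_p(1+u_n)$.*
3. *$Z_n$ is asymptotically standard normal. It is asymptotically independent of any finite set of sums $n^{-1/2}\sum_i\rho(x_i,\varepsilon_i,I_i)$, where $\rho$ is centred and square integrable and the $I_i$ are i.i.d. marks independent of the data.*

*For $n'$ observations with $n'/n\to c>0$, the same expansions hold with $\nu_n$ multiplied by $\sqrt{n'/n}$ and $u_n$ by $c+o(1)$.*

**Proof.** *Part 1.* Uniformly in $\theta$, the normalized least squares criterion differs by $o_p(1)$ from its value when $\ell_n=0$. Hence $\hat\theta_n$ is consistent. The sum $n^{-1/2}\sum\ell_n(x_i)\dot g(x_i)$ has mean zero and vanishing variance. Taylor expansion of the normal equations therefore gives
$$
\Delta:=\hat\theta_n-\theta_0=H^{-1}n^{-1}\sum_i\varepsilon_i\dot g(x_i)+o_p(n^{-1/2}).
$$
Write $\hat e_i=\varepsilon_i+\ell_n(x_i)-d_i$ and $d_i=\dot g(x_i)^\top\Delta+r_i$. Then $|d_i|\le CM(x_i)\|\Delta\|$ and $|r_i|\le CM(x_i)\|\Delta\|^2$. In particular, $\max_i|\hat e_i-\varepsilon_i|=o_p(1)$. Now
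$$
T_n^G=\Big\|n^{-1/2}\sum_i\hat e_ik(x_i)\Big\|^2-n^{-1}\sum_i\hat e_i^2w(x_i,x_i),
$$
and $n^{-1/2}\sum\ell_n(x_i)k(x_i)=\nu_n+o_p(1)$. Substitution gives the expansion.

The first term of (2.2) is $\|n^{-1/2}\sum N_i\hat e_i\hat k_i\|^2$, where the $\hat k_i$ are the residuals from regressing $k(x_i)$ on $\dot g(x_i,\hat\theta_n)$. We have $n^{-1}\sum\|\hat e_i\hat k_i-\varepsilon_i\tilde k(x_i)\|^2=o_p(1)$. Given the data, $n^{-1/2}\sum N_i\varepsilon_i\tilde k(x_i)$ is Gaussian, and its covariance tends to $\Sigma$ in trace norm by the law of large numbers. This gives the limit of $\hat c_n$.

*Part 2.* Let $\mathcal K$ be the operator on $L^2(P_X)$ with kernel $K((x-x')/h)$. It is positive semidefinite, and $\sup_xEK((x-X)/h)\le Ch^p$. Therefore
$$
\|\mathcal K\|\le Ch^p,\qquad\|\mathcal K\ell\|_2^2\le Ch^p\langle\ell,\mathcal K\ell\rangle. \tag{A.1}
$$
Also $v_n^2/(n^2h^p)\to2\int K^2\int\sigma^4f^2>0$, where $f$ is the design density and $\sigma^2(x)=E(\varepsilon^2\mid X=x)$.

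Put $B(s,t)=v_n^{-1}\sum_{i\ne j}s_it_jK_{ij}$. The variance of a sum over pairs is at most $Cn^3$ times the second moments of its two first-order projections, plus $Cn^2$ times the second moment of one term. With (A.1), this yields
$$
EB(\ell_n,\ell_n)=u_n,\qquad
\operatorname{Var}B(\ell_n,\ell_n)+EB(\varepsilon,\ell_n)^2\le Ch^{p/2}u_n+o(1).
$$
For each component of $\dot g$, it also yields
$$
|EB(\varepsilon+\ell_n,\dot g)|^2\le Cnh^{p/2}u_n,\qquad
\operatorname{Var}B(\varepsilon+\ell_n,\dot g)\le C(nh^p+1).
$$
These last terms are multiplied by $\Delta=O_p(n^{-1/2})$. Taking absolute values and using (A.1) again,
$$
|B(\varepsilon+\ell_n,r)|+|B(d,d)|=O_p(nh^p/v_n)=o_p(1).
$$
Thus $B(\hat e,\hat e)=Z_n+u_n+o_p(1+u_n)$.

The sum $2\sum_{i\ne j}\varepsilon_i^2\varepsilon_j^2K_{ij}^2$ has mean $v_n^2$ and variance $O(n^3h^{2p}+n^2h^p)=o(v_n^4)$. Replacing $\varepsilon$ by $\hat e$ changes it by at most $o_p(1)\sum_{i\neq j}(1+\varepsilon_i^2)(1+\varepsilon_j^2)K_{ij}^2=o_p(v_n^2)$. Part 2 follows.

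*Part 3.* The variable $Z_n$ is the sum of the martingale differences $2v_n^{-1}\varepsilon_i\sum_{j<i}\varepsilon_jK_{ij}$. Put $U_{ij}=\varepsilon_i\varepsilon_jK_{ij}$. The proof of Theorem 1 of Hall (1984) shows that these differences satisfy Lyapunov's condition, and that their conditional variances sum to $1+o_p(1)$, provided
$$
E\{E(U_{13}U_{23}\mid x_1,\varepsilon_1,x_2,\varepsilon_2)\}^2+n^{-1}EU_{12}^4=o\{(EU_{12}^2)^2\}.
$$
Here the left side is $O(h^{3p}+h^p/n)$, while $(EU_{12}^2)^2\asymp h^{2p}$. So the condition holds.

The predictable covariation of $Z_n$ with $n^{-1/2}\sum\rho(x_i,\varepsilon_i,I_i)$ is
$$
\frac{2}{v_n\sqrt n}\sum_j(n-j)\varepsilon_j\,\mathcal K\tilde\rho(x_j),\qquad\tilde\rho(X)=E(\varepsilon\rho\mid X).
$$
Its second moment is $O(h^p)$ by (A.1). The martingale central limit theorem and the Cramér–Wold device prove part 3. The same arguments apply to $n'$ observations. ∎

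By part 1, the root-$n$ limit of $T_n^G$ is a shifted noncentral weighted chi-square. The normal limit in Theorem 3.2(3) of Li and Zhu (2017) omits the degenerate quadratic term, and we do not use it.

### Proofs of Theorems 3.1 and 3.2

It suffices to consider subsequences on which $u_n\to u\in[0,\infty]$ and one of the following two cases occurs.

*Case 1: $\|\nu_n\|\to\infty$.* Then $\hat S_n\to1$ in probability. By Lemma A.1(2), $1-\Phi(T_n^L)$ is bounded away from one in probability. Hence $\beta_n\to1$.

*Case 2: $\nu_n\to\nu$ weakly and $\|\nu_n\|^2\to\|\nu\|^2+c$ for some $c\ge0$.* Let $\mathbb G,\mathbb G_1,\mathbb G_2,\dots$ be independent $N(0,\Sigma)$ elements, and put
$$
\phi(x)=1\{\|x+\sqrt a\,\nu\|^2+ac>q_\alpha\}.
$$
If $x_n\to x$ in norm, then $\|x_n+\sqrt a\,\nu_n\|^2\to\|x+\sqrt a\,\nu\|^2+ac$. The limiting quadratic form has no atoms, since $\Sigma\ne0$. Thus $\beta^G_{n,a}\to\beta:=E\phi(\mathbb G)$. A shift cannot increase the Gaussian probability of a centred ball (Anderson, 1955), so $\beta\ge\alpha$. Also $\beta^L_{n,b}\to\Phi(bu-z_\alpha)\ge\alpha$.

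Let $I_{ir}$ indicate that observation $i$ belongs to subsample $r$. For fixed $R$, the Hilbert space central limit theorem gives
$$
\Big((an)^{-1/2}\sum_iI_{ir}\varepsilon_i\tilde k(x_i)\Big)_{r\le R}
\ \xrightarrow{d}\ \big(\sqrt a\,\mathbb G+\sqrt{1-a}\,\mathbb G_r\big)_{r\le R}.
$$
By Lemma A.1(3), this holds jointly with $Z_n\to Z$, where $Z$ is independent of the right side. Given the indicators, each subsample is an i.i.d. sample, so Lemma A.1(1) applies to it.

Let $S_n=E(\hat S_n\mid\text{data})$ and $S=E[\phi(\sqrt a\,\mathbb G+\sqrt{1-a}\,\mathbb G_1)\mid\mathbb G]$. The variable $S_n^R$ is the conditional probability that $R$ subsamples all reject. Hence, for bounded continuous $\Psi$,
$$
E[S_n^R\Psi(Z_n)]\to E(S^R)\,E\Psi(Z).
$$
Since $0\le S_n\le1$ and $E(\hat S_n-S_n)^2\le1/B_n$, it follows that $(\hat S_n,Z_n)$ converges in law to the independent pair $(S,Z)$.

If $u=\infty$, then $\beta_n\to1$, because $S>0$ almost surely. If $u<\infty$, then
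$$
\beta_n\to\mathbb P\{\Phi(-Z-u)<S\}=EJ_u(S). \tag{A.2}
$$
Under the null, this limit is $ES=\alpha$, which proves Theorem 3.1. If $\beta=1$, the limit is one. Otherwise, write $\mathbb G$ as a linear image of $\xi$ and apply (2.4):
$$
EJ_u(S)\ge\Phi\big(\Phi^{-1}(\beta)+u\sqrt{1-a}\big)\ge\Phi\big(\Phi^{-1}(\beta)+bu\big).
$$
This proves (3.2). Both competing powers have limits at least $\alpha$, so (3.3) follows. ∎

### Proofs of Theorems 3.3 and 3.4

By truncating $\dot g$ and renormalizing, choose a bounded vector function $\omega$ with $E(\dot g\,\omega^\top)=I$. The map
$$
\Gamma\ell=\ell-\omega^\top E(\ell\dot g)
$$
is continuous in both $L^2$ and $L^\infty$, and it sends bounded functions into $\mathcal L$. It fixes every function orthogonal to $\dot g$. Hence $\mathcal L$ is dense in the orthogonal complement of $\dot g$.

Let $\ell^{(j)}$ be the chosen basis of this complement. The choice does not affect the statements. We take a basis of eigenfunctions of the kernel $\langle\tilde k(x),\tilde k(x')\rangle$, with eigenvalues $\lambda_j$. Put $\phi_G(x)=1\{\sum\lambda_jx_j^2>q_\alpha\}$. At $\ell/\sqrt n$ we then have
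$$
\beta^G_{n,a}\to E\phi_G(\xi+\sqrt a\,\mu(\ell)).
$$

**Lemma A.2.** *Let $\psi_n$ be any tests. For each $\ell\in\mathcal L$ and $u>0$, one can choose an oscillating sequence $\eta_n$ of strength $u$ so that the following holds. Every subsequence has a further subsequence and a test $\psi(\xi,Z)$ along which, for all $\ell$ and $u$:*

1. *the power of $\psi_n$ at $\ell/\sqrt n$ tends to $E\psi(\xi+\mu(\ell),Z)$;*
2. *its power at $\ell/\sqrt n+\eta_n$ is at most $E\psi(\xi+\mu(\ell),Z+u)+o(1)$.*

**Proof.** *The limiting test.* Put $\xi_{nj}=n^{-1/2}\sum_i\varepsilon_i\ell^{(j)}(x_i)$. Under the null, $(\psi_n,(\xi_{nj})_j,Z_n)$ is tight. Pass to a subsequence on which it converges in law to $(\psi_\infty,\xi,Z)$, and set $\psi=E(\psi_\infty\mid\xi,Z)$. By Lemma A.1(3), $\xi$ and $Z$ are independent.

*A mixture of departures.* Let $\zeta$ be a measurable centred Gaussian field with covariance $K((x-x')/h)$, independent of $(x_i,\varepsilon_i)_{i\le n}$. Put $\delta^2=2u/v_n$. Mix the sampling distribution over the departures $\ell/\sqrt n+\delta\zeta$. Given the design, the vector $(y_i-g(x_i,\theta_0))_i$ has law $N(l,I+A)$, where $l_i=\ell(x_i)/\sqrt n$ and $A=\delta^2(K_{ij})$.

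We have $n\delta^4\to0$ and $\operatorname{tr}A^2\to2u^2$ in probability. Bernstein's inequality gives
$$
\|A\|\le\delta^2\max_i\sum_jK_{ij}=O_p\{\delta^2(nh^p+\log n)\}=o_p(1).
$$
Put $\tilde A=A(I+A)^{-1}$. Under the null, the log likelihood ratio of the mixture is
$$
l^\top\varepsilon-\tfrac12\|l\|^2+\tfrac12(\varepsilon-l)^\top\tilde A(\varepsilon-l)-\tfrac12\log\det(I+A).
$$
The terms involving both $l$ and $\tilde A$ are $o_p(1)$. Since $\operatorname{tr}(A-\tilde A)^2\le\|A\|^2\operatorname{tr}A^2$ and $n\delta^4\to0$,
$$
\tfrac12(\varepsilon^\top\tilde A\varepsilon-\operatorname{tr}\tilde A)=uZ_n+o_p(1).
$$
Moreover, $\operatorname{tr}\tilde A-\log\det(I+A)=-u^2+o_p(1)$. Thus, jointly with $\psi_n$, the likelihood ratio converges in law to
$$
\exp\{\langle\mu,\xi\rangle-\|\mu\|^2/2+uZ-u^2/2\},\qquad\mu=\mu(\ell).
$$
This limit has mean one, so the likelihood ratios are uniformly integrable. The average power therefore tends to $E\psi(\xi+\mu,Z+u)$. The case $u=0$ proves assertion 1.

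*Choice of a deterministic sequence.* Let $\eta=\Gamma(\delta\zeta1\{|\zeta|\le\log n\})$. Then $\eta\in\mathcal L$ and $\|\eta\|_\infty\le C\delta\log n\to0$. For any fixed square integrable $\rho$, scalar or Hilbert valued, (A.1) gives
$$
nE_\zeta\|E_X[\delta\zeta(X)\rho(X)]\|^2\le n\delta^2\|\mathcal K\|\,E\|\rho\|^2=O(h^{p/2}). \tag{A.3}
$$
Taking $\rho=\dot g$ and using the normal tail bound, we obtain $nE\|\eta-\delta\zeta\|_2^2\to0$. By Pinsker's inequality, replacing $\delta\zeta$ by $\eta$ changes the average power by $o(1)$. Taking $\rho=k$ in (A.3) shows that $\sqrt n\,E_X(\eta k)\to0$ in probability.

The quadratic form $\langle\zeta,\mathcal K\zeta\rangle$ has mean $EK_{12}^2\asymp h^p$ and variance $2\operatorname{tr}\mathcal K^4=O(h^{3p})$. Hence $u_n(\delta\zeta)\to u$ in probability. The map $\sqrt{u_n(\cdot)}$ is a seminorm, and (A.1) gives
$$
u_n(\rho)\le Cnh^{p/2}\|\rho\|_2^2. \tag{A.4}
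$$
So $u_n(\eta)\to u$ in probability as well.

There are therefore sets of realizations of $\eta$, of probability tending to one, from which every selection is an oscillating sequence of strength $u$. Select $\eta_n$ to minimize the power at $\ell/\sqrt n+\eta_n$ over these sets, to within $1/n$. Its power is at most the average power plus $o(1)$. ∎

**Proof of Theorem 3.3.** Take $\psi$ from Lemma A.2 and put $s(x)=E\psi(x,Z)$. This represents the root-$n$ power function. The map $\mu\mapsto Es(\xi+\mu)$ is continuous, the vectors $\mu(\ell)$ are dense, and the exponentials $e^{\langle\mu,\xi\rangle}$ span a dense subspace of $L^2$. Hence $s$ is unique. In particular, it does not depend on the subsequence.

For fixed $x$, the Neyman–Pearson lemma gives $E\psi(x,Z+u)\le J_u(s(x))$. This proves part 2.

Along $\ell/\sqrt n+\eta_n$, with $\eta_n$ oscillating, $\nu_n\to E(\ell k)$ in norm, and $u_n\to u$ by (A.4). Thus (A.2) holds with $S=P_a\phi_G(\xi+\mu(\ell))$. This proves part 3, with $s=P_a\phi_G$. ∎

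**Proof of Theorem 3.4.** Part 1 follows from Theorems 3.1 and 3.2.

Suppose that $(a,b)$ is attainable at level $\alpha$. By Lemma A.2 and continuity in $\mu$, there is a test $\psi$ with $E\psi=\alpha$ such that, for all $\mu$ and all $u>0$,
$$
E\psi(\xi+\mu,Z)\ge E\phi_G(\xi+\sqrt a\,\mu),\qquad E\psi(\xi,Z+u)\ge\Phi(bu-z_\alpha).
$$
For any test $\chi$ of size $\alpha$, the average of its powers at the shifts $\pm t$ of coordinate $j$ is
$$
e^{-t^2/2}E[\chi\cosh(t\xi_j)]=\alpha+\tfrac12t^2\operatorname{Cov}(\chi,\xi_j^2)+o(t^2). \tag{A.5}
$$
The first inequality therefore gives $\operatorname{Cov}(\psi,\xi_j^2)\ge a\operatorname{Cov}(\phi_G,\xi_j^2)$. Summing with weights $\lambda_j$ gives $\operatorname{Cov}(\psi,Q)\ge aD_\alpha(Q)$. Differentiating the second inequality at $u=0$ gives $\operatorname{Cov}(\psi,Z)\ge b\varphi(z_\alpha)$. By (3.4), these imply (3.5).

To bound $D_\alpha(Q+tZ)$ from above, use in (3.4) the value of $c$ that is optimal for $Q$. Since $Q$ has no atoms and $Z$ is centred and independent of it, dominated convergence gives $D_\alpha(Q+tZ)\le D_\alpha(Q)+o(t)$ as $t\to0$. Exchanging the roles of $Q$ and $Z$ gives $D_\alpha(Q+tZ)\le t\varphi(z_\alpha)+o(1)$ as $t\to\infty$. Since $a,b>0$, inequality (3.5) excludes both $a=1$ and $b=1$. This proves part 2.

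For part 3, rescale $Q$ so that $\max_j\lambda_j=1/2$, and put $L=\log(1/\alpha)$. Since $q_\alpha\ge z_{\alpha/2}^2/2$, as $\alpha\to0$ we have
$$
D_\alpha(Q)\ge\alpha(q_\alpha-EQ)\ge(1-o(1))\alpha L,\qquad
\varphi(z_\alpha)\ge(1-o(1))\alpha\sqrt{2L}. \tag{A.6}
$$
If $0\le\chi\le1$ and $E\chi=\alpha$, Jensen's inequality gives $\exp\{rE(V\chi)/\alpha\}\le Ee^{rV}/\alpha$. For $0<r<1$ we have $Ee^{rQ}<\infty$, and hence
$$
D_\alpha(Q+tZ)\le\frac\alpha r\Big(L+\frac{r^2t^2}2+\log Ee^{rQ}\Big). \tag{A.7}
$$
Suppose that $(a,b)$ is attainable along a sequence of levels tending to zero. Insert $t=b\sqrt{2L}$ in (3.5), divide by $\alpha L$, and pass to the limit. This gives $a+2b^2\le1/r+rb^2$. Letting $r\uparrow1$ yields $a+b^2\le1$. ∎

### Proofs of Theorems 4.1 and 4.2

The following lemma reduces dependent tests to independent ones.

**Lemma A.3.** *Let $s_1,\dots,s_m$ be even tests of size $\alpha$. Suppose that some probability space carries independent $\sigma$-fields $\mathcal F_i$ and a variable $\chi\in[0,1]$ with*
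$$
s_i(\xi)\preceq E(\chi\mid\mathcal F_i),\qquad i\le m.
$$
*Then there is an even test $\psi$ of size $\alpha$ such that $E\psi(\mu+\xi)\ge\max_iEs_i(\mu+\xi)$ for every $\mu$.*

**Proof.** The even tests of size $\alpha$ form a weakly compact convex subset of $L^2$. Each required inequality is a weakly closed linear constraint. By compactness it suffices to satisfy finitely many of them. By separation it then suffices to satisfy each nonnegative linear combination of those.

Such a combination is given by finitely supported nonnegative measures $\pi_i$. Put
$$
L_i=\int e^{-\|\mu\|^2/2}\cosh\langle\mu,\xi\rangle\,d\pi_i(\mu).
$$
For an even test $s$, we have $\int Es(\mu+\xi)\,d\pi_i=E(sL_i)$. The test that attains $D_\alpha(\sum L_i)$ is a function of $\sum L_i$, so it is even. It remains to prove that
$$
D_\alpha\Big(\sum_iL_i\Big)\ge\sum_i\operatorname{Cov}(s_i,L_i). \tag{A.8}
$$

The $L_i$ and their partial sums are even convex functions of one finite-dimensional Gaussian vector. For two such functions $V_1,V_2$,
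$$
E(c-V_1-V_2)_+=\int\mathbb P(V_1\le x,\ V_2\le c-x)\,dx.
$$
By the Gaussian correlation inequality, this is at least its value for independent copies of $V_1$ and $V_2$. Induction and equality of means give $\sum L_i'\preceq\sum L_i$, where the $L_i'$ are independent and $L_i'$ has the law of $L_i$. By (3.4), $D_\alpha(\sum L_i)\ge D_\alpha(\sum L_i')$.

Put $R_i=E(\chi\mid\mathcal F_i)$. Using independent auxiliary randomization to break ties, realize $R_i$ and $L_i'$ as the quantile transforms of one uniform variable, independently over $i$. Then $E(\chi L_i')=E(R_iL_i')$. Writing $F^{-1}$ for quantile functions,
$$
E(R_iL_i')=\int_0^1F_{R_i}^{-1}F_{L_i}^{-1}\ge\int_0^1F_{s_i}^{-1}F_{L_i}^{-1}\ge E(s_iL_i).
$$
The first inequality holds because convex order compares all the upper integrals $\int_t^1F^{-1}$, and $F_{L_i}^{-1}$ is nonnegative and nondecreasing. The second is the Hardy–Littlewood rearrangement inequality. Since $E\chi=\alpha$, we obtain
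$$
D_\alpha\Big(\sum_iL_i'\Big)\ge\sum_i\operatorname{Cov}(\chi,L_i')\ge\sum_i\operatorname{Cov}(s_i,L_i),
$$
which proves (A.8). ∎

**Proof of Theorem 4.1.** Increase each $\phi_i$, keeping it even, so that its size is exactly $\alpha$. Put $s_i=P_{a_i}\phi_i$. This test is even, and $Es_i(\mu+\xi)=E\phi_i(\sqrt{a_i}\,\mu+\xi)$. With independent standard normal $N_0,\dots,N_m$, let
$$
\chi=1\Big\{\sum_i\sqrt{a_i}\,N_i+\Big(1-\sum_ia_i\Big)^{1/2}N_0>z_\alpha\Big\}.
$$
By (2.3), $s_i(\xi)\preceq E(\chi\mid N_i)$. Lemma A.3 now gives (4.1).

For the converse, let $V=\sum\lambda_j(\xi_j^2-1)$ be a nonzero finite sum with $\lambda_j\ge0$. Let $V_1,\dots,V_m$ be copies of $V$ on disjoint sets of coordinates. Let $\phi_i$ be the test of size $\alpha$ that rejects for large $V_i$. If (4.1) holds, then (A.5) gives $\operatorname{Cov}(\psi,V_i)\ge a_iD_\alpha(V)$. Therefore
$$
D_\alpha(V)\sum_ia_i\le D_\alpha(V_1+\dots+V_m). \tag{A.9}
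$$
Take $V=\xi_1^2-1$. By (A.6) and (A.7) with $t=0$, both values of $D_\alpha$ in (A.9) are asymptotic to $2\alpha\log(1/\alpha)$. So (A.9) fails for small $\alpha$ if $\sum a_i>1$. ∎

**Proof of Theorem 4.2.** The functional $D_\alpha$ is continuous in $L^2$, so finite sums suffice in the definition of $\Lambda_\alpha$.

*Lower bound.* If $\operatorname{Var}V=1$, the central limit theorem and uniform integrability give $D_\alpha(\sum V_i)\sim\sqrt m\,\varphi(z_\alpha)$. By (A.9), $\liminf\kappa_m(\alpha)/\sqrt m\ge C_\alpha$.

*Upper bound.* Fix $0<r<r'<1$ and put $a=r/(C_\alpha\sqrt m)$. We verify the hypothesis of Lemma A.3 for $s_i=P_a\phi_i$ and all large $m$, uniformly in the tests. Letting $r\uparrow1$ then gives the result.

*Step 1: variances.* We may take each $\phi_i$ to have size $\alpha$. Apply Lemma A.3 to $\phi_i$ and the constant test $\alpha$, with $\chi=\phi_i(\xi)$, $\mathcal F_1=\sigma(\xi)$ and $\mathcal F_2$ trivial. This shows that $\phi_i$ is dominated by an even test of size $\alpha$ whose power is never below $\alpha$. We replace $\phi_i$ by that test.

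The Hessian of its power function at zero is positive semidefinite. Its Hermite component of degree two is therefore a centred positive semidefinite quadratic form, and by (3.4) has $L^2$ norm at most $\Lambda_\alpha$. Its odd components vanish, and $P_a$ multiplies the component of degree $j$ by $a^{j/2}$. Let $S_i$ be independent variables with the laws of $s_i(\xi)$. Then
$$
\operatorname{Var}S_i\le a^2\Lambda_\alpha^2+a^4,\qquad
\sum_i\operatorname{Var}S_i\le r^2\varphi(z_\alpha)^2+o(1). \tag{A.10}
$$

*Step 2: tails.* Fix $0<\gamma<\min(\alpha,1-\alpha)$. There is a sequence $\epsilon_m=o(1/m)$ such that
$$
E(S_i-x)_+\le\epsilon_m(1-x)^2\quad(\alpha+\gamma\le x\le1),\qquad
E(x-S_i)_+\le\epsilon_mx^2\quad(0\le x\le\alpha-\gamma). \tag{A.11}
$$
To see the first bound, put $y=\Phi^{-1}(x)$. For small $a$, we have $\sqrt{1-a}\,y+z_\alpha\ge c(1+|y|)$, where $c>0$ depends only on $\alpha$ and $\gamma$. By (2.3),
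$$
E(S_i-x)_+\le(1-x)\exp\{-c^2(1+|y|)^2/(2a)\}.
$$
Since $1-x\ge\varphi(1+|y|)$, we can take $\epsilon_m=O(e^{-c^2/(2a)})$. The second bound is symmetric. As $\gamma$ is arbitrary, (A.11) also implies Lindeberg's condition for the variables $S_i-\alpha$.

*Step 3: construction of $\chi$.* Let $N$ be an independent centred normal variable, with variance chosen so that $T=\sum(S_i-\alpha)+N$ has variance $r'^2\varphi(z_\alpha)^2$. By (A.10), $\operatorname{Var}N$ is bounded away from zero for large $m$. Let $\chi_0$ indicate that $T$ exceeds its upper $\alpha$-quantile $t_m$.

Write $E(\chi_0\mid S_i)=F_i(S_i)$. The function $F_i$ is increasing, and $F_i'(x)$ is the density of $T-(S_i-\alpha)$ at $t_m-x+\alpha$. These densities are uniformly Lipschitz because of the normal summand. By the central limit theorem they converge uniformly to the density of $N(0,r'^2\varphi(z_\alpha)^2)$. The value of this density at its upper $\alpha$-quantile is $1/r'>1$. We can therefore fix small $\gamma,\epsilon>0$ such that, for large $m$,
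$$
(1-\epsilon)F_i'(x)\ge1\qquad\text{whenever }|x-\alpha|\le\gamma. \tag{A.12}
$$

Take further independent variables $U_i$, uniform on $(0,1)$, and $B_i$, Bernoulli with mean $\alpha$. Let $j$ be the index of the smallest $U_i$. Set $\chi=B_j$ if $U_j<\epsilon/m$, and $\chi=\chi_0$ otherwise. Then $E\chi=\alpha$. For $\mathcal F_i=\sigma(S_i,U_i,B_i)$ and $R_i=E(\chi\mid\mathcal F_i)$,
$$
R_i-\alpha=\begin{cases}(1-U_i)^{m-1}(B_i-\alpha),&U_i<\epsilon/m,\\
(1-\epsilon/m)^{m-1}\{F_i(S_i)-\alpha\},&U_i\ge\epsilon/m.\end{cases}
$$

*Step 4: convex order.* Let $\alpha\le x\le1$. On the event $\{B_i=1,\ U_i<\epsilon(1-x)/(2m)\}$, we have $R_i-x\ge(1-x)/2$. Hence
$$
E[(R_i-x)_+;\,U_i<\epsilon/m]\ge\frac{\alpha\epsilon(1-x)^2}{4m}. \tag{A.13}
$$
For $x\ge\alpha+\gamma$ and large $m$, this is at least $E(S_i-x)_+$, by (A.11).

Now let $\alpha\le x\le\alpha+\gamma$. Let $\tilde S_i$ be $S_i$ clipped to $[\alpha-\gamma,\alpha+\gamma]$. By (A.11), $E|S_i-\tilde S_i|\le2\epsilon_m$. By (A.12),
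$$
(1-\epsilon/m)^m\{F_i(S_i)-\alpha\}=\tilde S_i-E\tilde S_i+G_i(S_i),
$$
where $G_i$ is nondecreasing and $EG_i(S_i)=0$. The integral of $G_i(S_i)$ over any upper level set of $\tilde S_i$ is nonnegative. Consequently,
$$
\begin{aligned}
E[(R_i-x)_+;\,U_i\ge\epsilon/m]
&\ge E\big(\tilde S_i-E\tilde S_i+G_i(S_i)-(x-\alpha)\big)_+\\
&\ge E\big(\tilde S_i-E\tilde S_i-(x-\alpha)\big)_+\\
&\ge E(S_i-x)_+-4\epsilon_m .
\end{aligned}
$$
For large $m$, the contribution (A.13) exceeds $4\epsilon_m$.

Thus $E(R_i-x)_+\ge E(S_i-x)_+$ for all $x\ge\alpha$. The same argument with $B_i=0$ gives $E(x-R_i)_+\ge E(x-S_i)_+$ for all $x\le\alpha$. The means are equal, so $S_i\preceq R_i$. This completes the upper bound.

*The value of $\Lambda_\alpha$.* We use the perturbation method of Székely and Bakirov (2003). For $\alpha\le0.05$, put $c=(z_{\alpha/2}^2-1)/\sqrt2$, which exceeds $2$. Let $V=\sum\lambda_j(\xi_j^2-1)$ be a finite sum with positive weights and $2\sum\lambda_j^2=1$. Let $\mathcal E,\mathcal E'$ be independent standard exponential variables.

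Size biasing turns $\chi^2_1$ into $\chi^2_3$. Hence
$$
\frac{\partial}{\partial(\lambda_j^2)}E(V-c)_+
=\frac{\mathbb P(V+2\lambda_j\mathcal E>c)-\mathbb P(V>c)}{2\lambda_j}=f_j(c),
$$
where $f_j$ is the density of $V+2\lambda_j\mathcal E$. If $f_{ij}$ is the density of $V+2\lambda_i\mathcal E+2\lambda_j\mathcal E'$, then $f_i=f_{ij}+2\lambda_jf_{ij}'$. Therefore
$$
f_i(c)-f_j(c)=-2(\lambda_i-\lambda_j)f_{ij}'(c).
$$

Up to a shift, $f_{ij}$ is the density $f$ of a sum of independent gamma variables, so it is unimodal (Yamazato, 1978). Its mode is at most its mean. Indeed, size biasing shows that $xf(x)$ equals the mean times a mixture of convolutions of $f$ with exponential densities, which is at most the mean times $\max f$.

The mean of $f_{ij}$ is $2(\lambda_i+\lambda_j)\le2<c$, so $f_{ij}'(c)\le0$. Moving squared weight to the largest coefficient therefore cannot decrease $E(V-c)_+$. With $V^*=(\xi_1^2-1)/\sqrt2$, whose upper $\alpha$-quantile is $c$, we conclude from (3.4) that
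$$
D_\alpha(V)\le E(V^*-c)_++\alpha c=D_\alpha(V^*)=\sqrt2\,z_{\alpha/2}\,\varphi(z_{\alpha/2}).\qquad∎
$$
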